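\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Dimensions of Fractional Linear Network Code Solutions: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai proved that, given positive integers $k$, $n$ and $m\geq 2$, some network admits an $(mk,mn)$ fractional linear solution but admits no $(wk,wn)$ fractional linear solution with $w<m$. Their proof uses discrete polymatroids, a chain of rank inequalities and a parallel composition of networks. This paper proves the theorem by counting the free variables of one system of linear equations. The network used has $2mn$ sources and $2mn+2$ terminals. Over every finite field, it has a $(wk,wn)$ fractional linear solution exactly when $w$ is an integer multiple of $m$.
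\end{abstract}

\section{Introduction}
Network coding lets the nodes of a network combine the symbols they receive \cite{acly}. In an $(r,l)$ fractional linear network code, each message consists of $r$ symbols of a finite field, each edge carries $l$ symbols, and all operations are linear. The rate of the code is $r/l$. A linear solution can be repeated to give longer solutions of the same rate, but it cannot always be shortened.

Das and Rai \cite{dr} showed that this obstruction occurs at every positive rational rate and can be arbitrarily large. For all positive integers $k$, $n$ and $m\geq2$, they constructed a network for which $m$ is the least $w$ allowing a $(wk,wn)$ linear solution.

We give a short, self-contained proof of their theorem. In our network the terminals share some common information, and each has one private edge. We set the common information to zero and count the source symbols that remain free. A terminal has only its private edge from which to learn the free symbols it demands. This forces some source to have exactly $w/m$ free symbols, so $w/m$ is an integer. The only tool is Gaussian elimination.

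\subsection{Related Work}
For multicast networks, scalar linear codes over a large enough field achieve capacity \cite{lyc}. The M-network of \cite{medard} shows that other networks may need vectors: it is linearly solvable in dimension two but not in dimension one. Dougherty, Freiling and Zeger \cite{dfz} ruled out all odd dimensions. Das and Rai \cite{das} extended that argument to a network with $m^m$ terminals whose feasible dimensions are the multiples of $m$. The Dim-$m$ network of Connelly and Zeger \cite{cz} has the same property and the same number of terminals. Singh \textit{et al.} \cite{singh} placed both networks in one family. These divisibility results concern rate one.

The proof for general rates in \cite{dr} first treats rate $1/n$. It passes from a code to a discrete polymatroid \cite{mr}, and determines one rank by means of five claims involving submodularity, successive elimination and a downward induction. It then reaches rate $k/n$ by joining $k$ copies of the network. The result has $m^2k^2n$ sources and $\binom{mkn}{n}^{mk}$ terminals. The proof below needs none of these steps, and is the same for all $k$ and $n$.

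The closest construction to ours is that of Rasala Lehman and Lehman \cite{ll}. They gave a network that is solvable at rate one, by codes that need not be linear, exactly when the alphabet size is a perfect $m$th power. We borrow its layout, as we recall it: there is information common to all terminals, each terminal has a direct link, and terminals come in pairs demanding complementary halves of the messages. To our recollection, the observation that few such pairs suffice is also theirs. Their theorem does not by itself exclude a scalar linear solution over $\mathbb{F}_{2^m}$, and we do not use it. What we add is a choice of edges that gives any rate $k/n$ directly, and the count of free variables. A set of free variables is the familiar information set of coding theory.

\subsection{Organization of the paper}
Section~\ref{prelims} fixes the model. Section~\ref{results} describes the network, states the divisibility criterion (Theorem~\ref{key}), and deduces the theorem of Das and Rai (Theorem~\ref{main}). Section~\ref{proofsec} proves the criterion, and Section~\ref{conclusion} summarizes.

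\section{Preliminaries}\label{prelims}
We use the model of \cite{dr}. A network is a finite directed acyclic graph with edges of unit capacity. Its sources have no incoming edges and generate one message each, independently and uniformly. Its terminals have no outgoing edges, and each demands a specified set of messages.

Let $r$ and $l$ be positive integers. In an $(r,l)$ \emph{fractional network code} over $\mathbb{F}_q$, the message of source $s_i$ is a vector $X_i\in\mathbb{F}_q^r$, whose components we call \emph{source symbols}. An edge $e$ carries a vector $Y_e\in\mathbb{F}_q^l$. If $e$ leaves $s_i$, then $Y_e$ is a function of $X_i$. Otherwise it is a function of the vectors entering the tail of $e$. The code is a \emph{solution} if, for all values of the messages, every terminal obtains its demands as a function of the vectors entering it.

The code is \emph{linear} if all these functions are $\mathbb{F}_q$-linear. Every symbol on every edge is then a linear combination of source symbols. A \emph{routing} solution only copies symbols, so it is a linear solution over every field. The \emph{capacity} is the supremum of $r/l$ over all solutions.

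We need one fact from Gaussian elimination. In a homogeneous system of $a$ linear equations in $b$ unknowns, at least $b-a$ unknowns can be designated \emph{free}, so that every assignment of values to them extends to a solution of the system.

\section{Fractional Linear Network Code Solutions}\label{results}
\begin{figure}[!t]
\centering
\begin{tikzpicture}[>=stealth,
  nd/.style={circle,draw,minimum size=6.5mm,inner sep=0pt,font=\small}]
\node[nd] (s1) at (-1.6,3.7) {$s_1$};
\node at (0,3.7) {$\cdots$};
\node[nd] (s2) at (1.6,3.7) {$s_{2p}$};
\node[nd] (u) at (0,2.6) {$u$};
\node[nd] (v1) at (-0.9,1.4) {$v_1$};
\node at (0,1.4) {$\cdots$};
\node[nd] (v2) at (0.9,1.4) {$v_h$};
\node[nd] (t1) at (-2.2,0) {$t_j$};
\node[nd] (t2) at (2.2,0) {$t'_j$};
\draw[->,very thick] (s1)--(u);
\draw[->,very thick] (s2)--(u);
\draw[->] (u)--(v1); \draw[->] (u)--(v2);
\draw[->] (v1)--(t1); \draw[->] (v1)--(t2);
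\draw[->] (v2)--(t1); \draw[->] (v2)--(t2);
\draw[->,dashed] (u) to[bend right=40] (t1);
\draw[->,dashed] (u) to[bend left=40] (t2);
\end{tikzpicture}
\caption{The network $\mathcal{N}$, with $p=mn$ and $h=2mk-2$. One of the $p+1$ pairs of terminals is drawn. A thick arrow stands for $k$ edges, and dashed arrows are private edges.}
\label{fig}
\end{figure}

Fix positive integers $k$, $n$ and $m\geq 2$, where $k$ and $n$ need not be coprime, and put $p=mn$. The network $\mathcal{N}$ of Fig.~\ref{fig} has the following parts.
\begin{itemize}
\item There are $2p$ sources $s_1,\ldots,s_{2p}$. Each is joined to a node $u$ by $k$ parallel edges.
\item There are $2mk-2$ \emph{relays} $v_i$. Each has the single incoming edge $(u,v_i)$ and one edge to every terminal.
\item There are two terminals $t_j$ and $t'_j$ for each $1\leq j\leq p+1$. Every terminal has one \emph{private edge} from $u$.
\end{itemize}
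The terminal $t_j$ demands the $p$ messages indexed by
\[
D_j=\{1,\ldots,p+1\}\setminus\{j\},
\]
and $t'_j$ demands the other $p$ of the $2p$ messages. To avoid parallel edges, one may subdivide each edge leaving a source. No argument below is affected.

The first lemma identifies the rate of interest. It is not needed for the theorems.

\begin{lemma}\label{cap}
Every $(r,l)$ solution of $\mathcal{N}$ satisfies $r/l\leq k/n$.
\end{lemma}
\begin{proof}
The edges $(u,v_i)$ and the private edges of $t_1$ and $t'_1$ number $2mk$, and their contents determine all $2mn$ messages. Hence $2mnr\leq 2mkl$.
\end{proof}

\begin{theorem}\label{key}
Let $\mathbb{F}_q$ be any finite field, and let $r,l$ be positive integers with $r/l=k/n$. Then $\mathcal{N}$ has an $(r,l)$ fractional linear solution over $\mathbb{F}_q$ if and only if $mn$ divides $l$. In that case it has an $(r,l)$ routing solution.
\end{theorem}

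The proof is in Section~\ref{proofsec}. With Lemma~\ref{cap}, the theorem shows that the capacity of $\mathcal{N}$ is $k/n$. Taking $k=1$ gives the key intermediate result of \cite{dr}, whose case $n=1$ is the result of \cite{das}.

\begin{corollary}
For positive integers $n$ and $m\geq 2$, there is a network that has a $(d,dn)$ fractional linear solution over a given finite field exactly when $m$ divides $d$.
\end{corollary}

The main theorem follows just as directly.

\begin{theorem}[Das and Rai \cite{dr}]\label{main}
Let $k$, $n$ and $m\geq2$ be positive integers. There is a network that has an $(mk,mn)$ fractional linear solution over every finite field, and has no $(wk,wn)$ fractional linear solution over any finite field when $0<w<m$.
\end{theorem}
\begin{proof}
Let $w>0$ be any number for which $wk$ and $wn$ are integers. By Theorem~\ref{key}, $\mathcal{N}$ has a $(wk,wn)$ linear solution over a given finite field if and only if $wn/(mn)=w/m$ is an integer. This holds for $w=m$ and fails for $0<w<m$.
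\end{proof}

\section{Proof of Theorem~\ref{key}}\label{proofsec}
Since $nr=kl$, there are $2pr=2mkl$ source symbols in all. The edges $(u,v_i)$ carry $(2mk-2)l$ symbols, which is $2l$ fewer.

\smallskip
\textit{Only if.} Given a linear solution, consider the system
\begin{equation}\label{sys}
Y_{(u,v_i)}=0,\qquad 1\leq i\leq 2mk-2,
\end{equation}
whose unknowns are the source symbols. It has $2l$ more unknowns than scalar equations, so we can fix a set of at least $2l$ free symbols. Let $z_i$ of them belong to $X_i$.

\emph{No terminal demands more than $l$ free symbols.} Indeed, when the messages satisfy \eqref{sys}, the relays send only zeros. The output of a terminal is then determined by its private edge, so it takes at most $q^l$ values. But any $f$ free symbols take all $q^f$ values on the solutions of \eqref{sys}.

Between them, $t_j$ and $t'_j$ demand all the free symbols, of which there are at least $2l$. So each demands exactly $l$. For $t_j$ this reads
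\begin{equation}\label{tight}
(z_1+\cdots+z_{p+1})-z_j=l,\qquad 1\leq j\leq p+1 .
\end{equation}
Hence $z_1=\cdots=z_{p+1}$, and \eqref{tight} becomes $pz_1=l$. Thus $p=mn$ divides $l$.

\smallskip
\textit{If.} Let $l=cp$ with $c$ an integer, so that $r=cmk\geq c$. Each source sends its whole message to $u$, which is possible because $kl=nr\geq r$. The node $u$ sets aside the first $c$ symbols of each message, $2pc=2l$ symbols in all. The other source symbols exactly fill the edges $(u,v_i)$, and the relays forward them to every terminal. A terminal now lacks $c$ symbols from each of its $p$ messages, and $u$ sends these $pc=l$ symbols on its private edge. This is a routing solution. \hfill$\square$

\smallskip
The proof is complete, and the two remarks below are not part of it.

\begin{remark}
The same count works for the rate-$1/n$ network of \cite{dr}. That network has $m$ groups of $mn$ sources, and the $i$th group has an edge $e_{ii}$ depending on that group alone. Every choice of $n$ sources from each group is demanded by some terminal. The inputs of a terminal are determined by the edges $e_{ii}$ and $m-1$ further edges.

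Given a $(d,dn)$ linear solution, set every $Y_{e_{ii}}$ to zero. These $m$ systems have disjoint sets of unknowns, and each has at least $(m-1)dn$ free symbols. In each group choose $n$ sources with the most free symbols. They hold at least $(m-1)dn/m$ of them, with equality only if every source of the group holds $(m-1)d/m$. The terminal demanding all the chosen sources can recover at most $(m-1)dn$ free symbols. So equality holds in every group, $(m-1)d/m$ is an integer, and $m$ divides $d$.
\end{remark}

\begin{remark}
Linearity cannot be dropped from Theorem~\ref{main}. If blocks of $m$ symbols are regarded as single letters, any $(mk,mn)$ solution over $\mathbb{F}_q$ becomes a $(k,n)$ solution over an alphabet of size $q^m$. For $\mathcal{N}$, Theorem~\ref{key} says that such a solution is never linear over $\mathbb{F}_{q^m}$.
\end{remark}

\section{Conclusion}\label{conclusion}
For all positive integers $k$, $n$ and $m\geq2$, we have given a network of capacity $k/n$ with $2mn$ sources and $2mn+2$ terminals. Over every finite field, it has an $(r,l)$ linear solution of rate $k/n$ precisely when $(r,l)$ is an integer multiple of $(mk,mn)$. This proves the theorem of Das and Rai in full. The divisibility arises because $l/(mn)$ is the number of free symbols in a single message.

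\end{document}
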